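\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{informal}{Theorem (informal)}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\He}{He}
\allowdisplaybreaks

\title{Constant Individual Regret in Adversarially Changing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncoupled dynamics can keep every player's regret bounded in a fixed finite game, but known guarantees for changing games grow with the amount of change. We show that this growth is unnecessary. Suppose an adversary replaces an $N$-player, $m$-action game by an arbitrary new one every $N+1$ rounds. We give deterministic uncoupled dynamics under which each player's regret is at most $\mathrm{poly}(N)\log m$ at all horizons. When the change times are hidden, one exponential moving average gives regret $O(N^{11/2}\log m)$, provided each game lasts order $N^3$ rounds. We also locate the exact threshold. If each game lasts a random number of rounds between $2$ and $W$, the minimax regret of deterministic uncoupled dynamics is $\Theta\bigl(\sqrt{\log\cdots\log T}\bigr)$, with $W-1$ logarithms, when $W\le N$. It is $\Theta(1)$ when $W>N$.
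\end{abstract}

\section{Introduction}

A learner facing arbitrary payoffs must accept regret of order $\sqrt T$ over $T$ rounds \cite{CL}. Learners facing each other can do much better. In general-sum games, optimism lowered individual regret to $T^{1/4}$ \cite{SALS}, then to $\log^4T$ \cite{DFG}, and then to $\log T$ \cite{FAL,SPF}. Liu, Farina and Ozdaglar \cite{LFO} removed the horizon altogether, using a prediction filter whose order is the number of players $N$. Abbadi, Laraki and Mertikopoulos \cite{ALM} did so concurrently. Soleymani and Piliouras \cite{SP}, and later Ha and Luo \cite{HL}, obtained regret $O(\sqrt N\log m)$ with one-step predictions, where $m$ bounds the number of actions.

All of these results concern one game that is played forever. In most applications the game itself moves: valuations are revised, demand shifts, and outside participants come and go. Work on time-varying games \cite{DMSV,ZZLZ,APFS} measures this movement. Zhang et al.\ \cite{ZZLZ} for zero-sum games, and Anagnostides et al.\ \cite{APFS} more generally, bound individual regret by roughly the square root of the accumulated variation. If the game changes substantially at any fixed positive rate, such bounds return to $\sqrt T$. Other work assumes that successive games are similar \cite{Har} or can be forecast \cite{Cap}.

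A single learner needs no such assumption. If every payoff vector appears twice in a row, the second round can recoup the cost of the first; a related effect is studied as alternating regret \cite{TZ}. In a game, however, the move by which one player recoups is a new surprise for the others, and their reactions cause further surprises. This suggests the following question.
\begin{quote}\itshape
For how many rounds must each game stay in place if every player's regret is to remain bounded?
\end{quote}
We show that $N+1$ rounds are enough, even if successive games are unrelated and the number of changes is linear in $T$. When durations are random, this threshold is exact for deterministic dynamics, and below it each extra round buys exactly one logarithm. Table~\ref{tab} compares the guarantees. There $\Log_k$ is the $k$-fold iterated logarithm.

\begin{table}[t]
\centering\small
\caption{Individual regret of uncoupled dynamics with full-information feedback. In the rows marked $\dagger$, only the dependence on $T$ is shown.}
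\label{tab}
\begin{tabular}{lll}
\toprule
Method & Lifetime of a game & Individual regret\\
\midrule
ECHO-OFTRL \cite{LFO} & forever & $O(N^{21}\log^4m)$\\
HOOD \cite{ALM} & forever & $O(N^3\log^2m)$\\
MORM \cite{SP}, CAOH \cite{HL} & forever & $O(\sqrt N\log m)$\\
Variation bounds \cite{ZZLZ,APFS}$^\dagger$ & any fixed number of rounds & $\widetilde O(\sqrt T)$\\
\midrule
Theorem~\ref{thm:ann} & $N+1$ rounds & $\mathrm{poly}(N)\log m$\\
Corollary~\ref{cor}$^\dagger$ & random, from $2$ to $W\le N$ & $\Theta(\sqrt{\Log_{W-1}T})$\\
Theorem~\ref{thm:un} & at least $CN^3$, changes hidden & $O(N^{11/2}\log m)$\\
Theorem~\ref{thm:un} & at least $Ck^3$, changes hidden & $O(k^5\sqrt N\log m\,(\Log_kT)^3)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

\begin{informal}
An adaptive adversary chooses a sequence of $N$-player games with utilities in $[0,1]$.
\begin{enumerate}
\item If each game lasts $N+1$ rounds, there are deterministic uncoupled dynamics with individual regret $\mathrm{poly}(N)\log m$ at every horizon. With random durations and announced changes, expected regret is bounded as soon as the longest possible duration exceeds $N$.
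\item If the durations range over $\{2,\dots,W\}$ with $W\le N$, the minimax regret of deterministic uncoupled dynamics is $\Theta(\sqrt{\Log_{W-1}T})$.
\item If changes are hidden and each game lasts at least $CN^3$ rounds, individual regret $O(N^{11/2}\log m)$ is achievable at every horizon.
\end{enumerate}
\end{informal}

For two players with at least five actions each, the picture for fixed durations is complete. The minimax regret is $\Theta(\sqrt T)$, $\Theta(\sqrt{\log T})$ or $\Theta(1)$ according as each game is played once, twice or three times. For more players, the parameter $N$ that appears as a filter order in \cite{LFO}, and that \cite{SP} showed to be dispensable in a fixed game, is intrinsic once the game can change.

The fixed-game arguments do not carry over. Every change can cause a prediction error of order one. Moreover, the proof of our lower bound shows that a player with bounded regret can be forced into unbounded total squared movement. We therefore give the filter a different job. It need not predict the payoffs. Its output only has to be \emph{positively correlated} with them, so that betting on the output earns enough to pay for the regret of Hedge.

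The difficulty is that the payoffs contain the other players' bets. If everyone uses the filter $H$, a constant signal $\one$ produces the echoes $H\one,H^2\one,\dots$. We construct a strictly causal $W\times W$ filter that is positive on the span of $\one$ and its own first $W-2$ echoes. With adaptive stakes, an echo of total energy $D$ produces a next echo of total energy only $\log D$. An echo that passes twice through the same player has bounded total energy.

Several ingredients come from earlier work. The observation that a long chain of players must repeat, and the use of exponential moving averages (EMAs), are from \cite{LFO}. Multiplicative corrections to a strategy and Hellinger estimates are used in \cite{SP}. A negative variance term drives the analysis of \cite{DFG}, and slowing down successful players is the principle of \cite{SPF}. Our treatment of hidden changes follows Dagan et al.\ \cite{DEEK} in approximating payoffs on windows by functions that obey a Markov inequality. A frequency-domain account of why anticipation earns payoff appears in \cite{AS}.

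Our lower bound covers deterministic dynamics only, and for $W\ge3$ it uses random durations. We do not know whether the upper bound is tight for a fixed duration $3\le W\le N$. In a game that never changes, the dependence on $N$ in \cite{SP,HL} is better than ours.

\section{Preliminaries}

Write $[n]=\{1,\dots,n\}$, let $\Delta^m$ be the probability simplex, and let $\one$ be the all-ones vector. Superscripts $t,s$ on vectors and step sizes index time. Set
\[
\Log_0T=T,\qquad \Log_{k+1}T=\log(e+\Log_kT).
\]
The letters $c,C$ denote positive constants that may change from line to line. They are universal unless stated otherwise.

For $p\in\Delta^m$, let $\ip uv_p$ be the covariance of $u(\alpha)$ and $v(\alpha)$ when $\alpha\sim p$, and let $|u|_p=\ip uu_p^{1/2}$. Then $|u|_p\le\|u\|_\infty$, and $|u|_p\le1/2$ for $u\in[0,1]^m$.

For a finite sequence $u=(u^t)_{t\in I}$ of vectors, put $|u|_p^2=\sum_t|u^t|_p^2$. Matrices in $\R^{I\times I}$ act on the time index. For a subspace $\V\subseteq\R^I$, let $\dist_p(u,\V)$ be the minimum of $|u-v|_p$ over sequences $v$ with $(v^t(\alpha))_t\in\V$ for every $\alpha$. Coordinatewise orthogonal projection attains it. Quadratic inequalities for scalar sequences extend to vector sequences: apply them to $t\mapsto u^t(\alpha)-\ip p{u^t}$ and average over $\alpha\sim p$.

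\subsection{Changing games and regret}

There are $N$ players, and player $i$ has $m_i\le m$ actions. Put $\Lambda=1+\log m$. A game gives each player a utility $U_i$ with values in $[0,1]$, extended multilinearly to mixed strategies. In round $t$ the players simultaneously choose $x_i^t\in\Delta^{m_i}$. Player $i$ then observes only the vector $u_i^t=U_i(\cdot,x_{-i}^t)$ of the current game. Its regret is
\[
\Reg_i(T)=\max_{\alpha\in[m_i]}\sum_{t=1}^T\bigl(u_i^t(\alpha)-\ip{x_i^t}{u_i^t}\bigr),
\qquad
\Reg_i^*(T)=\max_{0\le t\le T}\Reg_i(t).
\]

Time is divided into \emph{episodes}. At the start of episode $n$, an adversary who knows the dynamics and the whole past chooses a game $G_n$. Let $\F_n$ be the history up to and including this choice. The game is then played for $L_n\ge1$ rounds. We consider two models.

\emph{Announced changes.} The length $L_n$ is independent of $\F_n$ and has a known law $\nu$ on $[W]$, with $\pi=\nu(W)>0$. Before each round the players are told whether it begins a new episode, and nothing else. The case $\pi=1$ is a change every $W$ rounds.

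\emph{Hidden changes.} The players are told nothing. The sequence is \emph{$W$-persistent} if $\Pr[L_n\ge W\mid\F_n]\ge1/2$ for every $n$. The lengths are otherwise arbitrary and may be infinite. This covers adversarial change times at least $W$ apart. It also covers replacement with probability at most $1/(2W)$ per round, in the spirit of \cite{LST}.

\section{Filtered betting dynamics}

\subsection{Tilted Hedge}

For $p\in\Delta^m$ and $y\in\R^m$ with $\max y-\min y\le1$, define $p[y]\in\Delta^m$ by
\[
p[y](\alpha)=p(\alpha)\bigl(1+y(\alpha)-\ip py\bigr).
\]
For every $u\in\R^m$,
\begin{equation}\label{eq:tilt}
\ip{p[y]}u=\ip pu+\ip yu_p .
\end{equation}
In both of our algorithms $p$ is a Hedge strategy and $y$ is a filtered version of past payoffs. The regret of the player is the regret of Hedge minus the total \emph{gain} $\sum_t\ip{y^t}{u^t}_{p^t}$.

\subsection{A filter that is positive on its own echoes}

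\begin{lemma}\label{lem:filter}
Let $W\ge2$ and $1=w_1\ge\dots\ge w_W=\pi>0$. There are a strictly lower-triangular $H\in\R^{W\times W}$ and a number $1\le\kappa\le(W/\pi)^C$ such that $\|H\|_{2\to2}\le\kappa$ and
\begin{equation}\label{eq:positive}
\sum_{t=1}^Ww_t\,(Hv)_t\,v_t\ \ge\ \|v\|_2^2-\kappa\dist(v,\V_{W-1})^2\qquad(v\in\R^W).
\end{equation}
Here $\V_0=\{0\}$, $\V_k=\operatorname{span}\{\one,H\one,\dots,H^{k-1}\one\}$, and the distance is Euclidean.
\end{lemma}

The proof, in Appendix~\ref{app:filters}, constructs $H$ by solving $W$ scalar equations.

\begin{algo}[announced changes]\label{alg:ann}
Take $H,\kappa$ from Lemma~\ref{lem:filter} with $w_t=\Pr[L_n\ge t]$, and set
\[
\beta=\frac1{2\kappa^2W\sqrt N},\qquad \eta=\frac\beta{8W},\qquad E=\frac\Lambda{\eta^2},\qquad \varphi(A)=\frac1{\sqrt{1+A}}.
\]
Each player starts with $S=0$ and $A=0$, and does the following in every episode.
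\begin{enumerate}
\item Set $p\propto\exp(\eta\varphi(A)S)$.
\item In round $t$ of the episode, play $p\bigl[\beta\varphi(A)\sum_{s<t}H_{ts}u^s\bigr]$ and observe $u^t$.
\item When the episode ends, add $\sum_tu^t$ to $S$ and $E^{-1}\sum_t|u^t|_p^2$ to $A$.
\end{enumerate}
\end{algo}
The strategies are valid because $\beta\sum_s|H_{ts}|\le\beta\kappa\sqrt W\le1$.

\subsection{An EMA for hidden changes}

\begin{algo}[hidden changes]\label{alg:un}
Fix an integer $k\ge1$ and a sufficiently small universal constant $c_0\in(0,1/2]$. Set
\begin{gather*}
\theta=\frac{c_0}{k^2},\qquad W=\Bigl\lceil\frac{6k}\theta\Bigr\rceil,\qquad \eta=\frac1{W\sqrt N},\qquad \beta=\frac\eta\theta,\qquad E=\frac\Lambda{\eta^2},\\
\varphi(A)=\frac{\log(e^2+A)}{\sqrt{e^2+A}},\qquad
\psi(A)=\frac1{\sqrt{e^2+A}\,\log(e^2+A)} .
\end{gather*}
Each player starts with $S=0$, $h=0$ and $A=0$, and does the following in every round.
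\begin{enumerate}
\item Set $p\propto\exp(\eta\psi(A)S)$, play $p[\beta\varphi(A)h]$, and observe $u$.
\item Add $u$ to $S$ and $E^{-1}(|u|_p^2+|h|_p^2)$ to $A$. Then replace $h$ by $(1-\theta)h+\theta u$.
\end{enumerate}
\end{algo}
Here $\beta\varphi(A)h\in[0,1/6]^{m_i}$, so the strategies are valid. A round costs $O(m_i)$ operations.

\subsection{Main results}

\begin{theorem}\label{thm:ann}
Suppose changes are announced, $W\ge2$, and all players run Algorithm~\ref{alg:ann}. For every adversary, every player $i$ and every $T\ge1$,
\[
\Ex\Reg_i^*(T)\le\Bigl(\frac W\pi\Bigr)^C\sqrt N\,\Lambda\cdot
\begin{cases}\sqrt{\Log_{W-1}T},&W\le N,\\ 1,&W>N.\end{cases}
\]
If $\pi=1$, the bound holds without the expectation.
\end{theorem}

\begin{theorem}\label{thm:lower}
Suppose changes are announced, $2\le W\le N$, $\nu(L)>0$ for $L=2,\dots,W$, and every player has $m\ge W+3$ actions. There is $c=c(\nu,m)>0$ such that, for all sufficiently large $T$ and all deterministic uncoupled dynamics, some adversary ensures
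\[
\Pr\Bigl[\max_i\Reg_i(T)\ge c\sqrt{\Log_{W-1}T}\Bigr]\ge\frac12 .
\]
This holds even if the players know $T$ and are shown each game after its episode.
\end{theorem}

\begin{corollary}\label{cor}
Fix $N$, $W\ge2$, a law $\nu$ on $[W]$ that is positive on $\{2,\dots,W\}$, and $m\ge W+3$ actions per player. With announced changes, the minimax value of $\Ex\max_i\Reg_i^*(T)$ over deterministic uncoupled dynamics is $\Theta(\sqrt{\Log_{W-1}T})$ if $W\le N$, and $\Theta(1)$ if $W>N$.
\end{corollary}

The upper bounds follow by summing Theorem~\ref{thm:ann} over the players. The lower bounds follow from Theorem~\ref{thm:lower} and the fact that the first round alone can force regret $1/2$.

\begin{theorem}\label{thm:un}
Suppose changes are hidden and all players run Algorithm~\ref{alg:un} with the same $k\in[N+1]$, so that $W=O(k^3)$. For every $W$-persistent sequence, every player $i$ and every $T\ge1$,
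\[
\Ex\Reg_i^*(T)\le Ck^5\sqrt N\,\Lambda\cdot
\begin{cases}(\Log_kT)^3,&k\le N,\\ 1,&k=N+1.\end{cases}
\]
If every episode lasts at least $W$ rounds, the bound holds without the expectation. Against an arbitrary sequence of payoff vectors in $[0,1]^{m_i}$, the same algorithm has regret at most $Ck^5\sqrt N\Lambda+C\sqrt{\Lambda T}\log(e+T)$.
\end{theorem}

\begin{remark}
Since the games are arbitrary, two extensions are immediate. Participants who ignore the algorithm, but revise their strategies only between episodes, can be absorbed into $G_n$; then $N$ counts only the learners. If each episode comes with side information, a player can treat a finite class $\Pi$ of policies as its action set. It then competes with the best policy, with $\log|\Pi|$ in place of $\log m$.
\end{remark}

\section{Proof sketch}

We outline Theorem~\ref{thm:ann} for $\pi=1$, ignoring factors that depend on $N,W,m$. The three theorems are proved in Appendices~\ref{app:ann}--\ref{app:un}.

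\subsection{The gain pays for Hedge}

In one episode, let $a_i$ be the energy $|u_i|_{p_i}^2$ of player $i$'s payoffs, let $\beta_i$ be its stake, and let $d_{i,k}=\dist_{p_i}(u_i,\V_k)$. The regret bound of Hedge grows by at most $\beta_ia_i/4$. By \eqref{eq:positive}, the gain is at least $\beta_i(a_i-\kappa d_{i,W-1}^2)$. So only the part of the payoffs outside $\V_{W-1}$ can create regret.

\subsection{A recursion for the echoes}

To first order, $u_i$ is a constant plus a linear function of the bets $\beta_jHu_j$. Since $H\V_k\subseteq\V_{k+1}$,
\[
d_{i,k+1}\lesssim\max_j\beta_jd_{j,k},
\]
up to an error that is square-summable over the episodes. This holds in every game, so the games need not resemble each other.

\subsection{Iterating the recursion}

Up to scaling, $\beta_j^2$ is the reciprocal of one plus player $j$'s accumulated energy. Hence $\sum_n\beta_j^2d_{j,k}^2\lesssim\log(e+\sum_nd_{j,k}^2)$, and each level of the recursion contributes one logarithm. After $N$ levels the chain of maximizers repeats a player. If that player is $i$, the gain absorbs the resulting term. If it is some other player $j$, the term is at most $\beta_j^2\sqrt{a_j}$, and $\sum_n\beta_j^4a_j$ is bounded.

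For the lower bound we place $W$ players on a path and arrange that player $k$ learns nothing before round $k$ of an episode. If its predecessor's moves have total energy $D$, it can keep its regret small only by making moves of total energy $\log D$. The last player has no round left in which to move.

\appendix

\section{Proof of Theorem~\ref{thm:ann}}\label{app:ann}

We use the following estimate repeatedly. If $f\ge0$ is nonincreasing, $a_n\in[0,1]$ and $A_n=\sum_{s\le n}a_s$, then
\begin{equation}\label{eq:sum}
\sum_{n\le K}a_nf(A_{n-1})\le f(0)+\int_0^{A_K}f .
\end{equation}
Indeed, $a_nf(A_{n-1})\le a_nf(A_n)+f(A_{n-1})-f(A_n)$.

The next four lemmas are proved in Appendix~\ref{app:aux}. The first is the standard variance bound for Hedge; see \cite{CMS}.

\begin{lemma}\label{lem:hedge}
Let $v_n\in[0,R]^m$, let $1/R\ge\eta_1\ge\eta_2\ge\dots>0$, and let $p_n\propto\exp(\eta_n\sum_{s<n}v_s)$. For every $K$,
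\[
\max_\alpha\sum_{n\le K}\bigl(v_n(\alpha)-\ip{p_n}{v_n}\bigr)\le\frac\Lambda{\eta_K}+\sum_{n\le K}\eta_n|v_n|_{p_n}^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:lin}
Fix a game, a profile $(p_j)_j$ and a player $i$. For $y=(y_j)_j$ write $|y|^2=\sum_j|y_j|_{p_j}^2$. There is a linear map $J_i$ with $\|J_iy\|_\infty\le|y|$ for all $y$, such that
\[
\bigl\|U_i\bigl(\cdot,(p_j[y_j])_{j\ne i}\bigr)-U_i(\cdot,p_{-i})-J_iy\bigr\|_\infty\le|y|^2
\]
whenever $|y|\le1$ and the strategies $p_j[y_j]$ are defined.
\end{lemma}

\begin{lemma}\label{lem:echo}
Let $\varphi:[0,\infty)\to(0,1]$ be nonincreasing and let $\gamma\le1/2$. For $n\in[K]$, $j\in[N]$ and $k\ge0$, let $a_j(n)$, $b_j(n)$, $d_{j,k}(n)$ and $\epsilon(n)$ be nonnegative. Suppose that $b_j(n)\le\gamma\varphi(\sum_{s<n}a_j(s))$ and that, at every $n$ and for all $i,j,k$,
\[
d_{j,k}^2\le a_j\le1,\qquad d_{i,k+1}\le\Bigl(\frac1N\sum_jb_j^2d_{j,k}^2\Bigr)^{1/2}+\epsilon .
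\]
Put $D_k=\max_i\sum_nd_{i,k}(n)^2$ and $\mathcal E=\sum_n\epsilon(n)^2$. Then:
\begin{enumerate}
\item[(a)] $D_{k+1}\le2\gamma^2\bigl(1+\int_0^{D_k}\varphi^2\bigr)+2\mathcal E$.
\item[(b)] There are numbers $\xi(n)$ with $\sum_n\xi(n)^2\le2N\gamma^4\bigl(1+\int_0^\infty\varphi^4\bigr)+8\mathcal E$ such that, at every $n$ and for all $i$,
\[
d_{i,N}\le\gamma\sqrt{a_i}+\xi,\qquad d_{i,N+1}\le\xi .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:drift}
Let $y_n\in[0,Y]$ be $\F_n$-measurable and let $X_n$ be $\F_{n+1}$-measurable. Suppose $|X_n|\le Ry_n$ and $\Ex[X_n\mid\F_n]\le-y_n$, where $R\ge1$. Then $\Ex\sup_{K\ge0}\sum_{n\le K}X_n\le R^2Y$.
\end{lemma}

\subsection{The echo bounds}

Fix an episode $n$. Let $p_j$ and $\varphi_j=\varphi(A_j)$ be player $j$'s values at its start. Let $u_j=(u_j^t)_{t\in[W]}$ be the payoffs that player $j$ would observe if $L_n=W$. These are $\F_n$-measurable, and the actual observations are their first $L_n$ terms. Define
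\[
\gamma=\kappa\sqrt N\beta=\frac1{2\kappa W},\qquad b_j=\gamma\varphi_j,\qquad
a_j=\frac{|u_j|_{p_j}^2}E,\qquad d_{j,k}=\frac{\dist_{p_j}(u_j,\V_k)}{\sqrt E}.
\]
Then $d_{j,k}^2\le a_j\le W/E\le1$. The tilts $y_j=\beta\varphi_jHu_j$ satisfy
\begin{equation}\label{eq:tiltsize}
\sum_t|y^t|^2\le\frac EN\sum_jb_j^2a_j\le W\gamma^2\le1 .
\end{equation}
Let $v_j$ attain $\dist_{p_j}(u_j,\V_k)$. Every coordinate of the sequence
\[
t\longmapsto U_i(\cdot,p_{-i})+J_i\bigl(\beta\varphi_j(Hv_j)^t\bigr)_j
\]
lies in $\V_{k+1}$. Comparing this sequence with $u_i$ by Lemma~\ref{lem:lin}, and using $\|H\|\le\kappa$ and \eqref{eq:tiltsize}, we get
\[
d_{i,k+1}\le\Bigl(\frac1N\sum_jb_j^2d_{j,k}^2\Bigr)^{1/2}+\epsilon,
\qquad \epsilon=\frac{\sqrt E}N\sum_jb_j^2a_j .
\]

Call an episode \emph{full} if $L_n=W$. A full episode adds $a_j$ to $A_j$, and other episodes add nonnegative amounts. Lemma~\ref{lem:echo} therefore applies, on every sample path, to the full episodes among the first $T$ episodes. By Cauchy--Schwarz, $\epsilon^2\le\frac WN\sum_jb_j^4a_j$. Since $\int_0^\infty\varphi^4=1$, \eqref{eq:sum} gives $\mathcal E\le2W\gamma^4\le\gamma^2$.

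As $\gamma\le1/4$, part (a) gives $D_{k+1}\le\frac18(2+\log(1+D_k))\le\log(e+D_k)$. Also $D_0\le T$. Together with part (b), this proves
\begin{equation}\label{eq:echoes}
D_k\le\Log_kT\ \text{ for all }k,\qquad\qquad \sum_{n\text{ full}}\xi(n)^2\le10\gamma^2\le1\ \text{ if }W>N .
\end{equation}

\subsection{The regret bound}

Fix player $i$, and write $\varphi_n,a_n,d_n$ for $\varphi_i,a_i,d_{i,W-1}$ in episode $n$. Put
\[
g_n=\frac1E\sum_{t\le L_n}\ip{(Hu_i)^t}{u_i^t}_{p_i},\qquad \bar g_n=\Ex[g_n\mid\F_n].
\]
Then $|g_n|\le\kappa a_n$. Since $\Pr[L_n\ge t\mid\F_n]=w_t$, \eqref{eq:positive} gives $\bar g_n\ge a_n-\kappa d_n^2$.

Apply Lemma~\ref{lem:hedge} to the episode totals $v_n=\sum_{t\le L_n}u_i^t$, with $R=W$ and $\eta_n=\eta\varphi_n$. Their variances are at most $WEa_n$. Concavity of the square root gives $\Lambda/\eta_K\le\eta E(1+\frac12\sum_{n\le K}\varphi_na_n)$. By \eqref{eq:tilt} and $(W+\frac12)\eta\le\beta/4$, the regret after $K$ episodes is at most
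\[
\eta E+\beta E\sum_{n\le K}\varphi_n\Bigl(\frac{a_n}4-g_n\Bigr)
\le\eta E+\beta E\sum_{n\le K}(X_n+Z_n),
\]
where
\[
X_n=\varphi_n\Bigl(\bar g_n-g_n-\frac{a_n}4\Bigr),\qquad
Z_n=\varphi_n\max\Bigl\{\kappa d_n^2-\frac{a_n}2,\,0\Bigr\}.
\]
Lemma~\ref{lem:drift} with $y_n=\varphi_na_n/4$, $Y=W/E$ and $R=9\kappa$ gives
\[
\Ex\sup_K\sum_{n\le K}X_n\le81\kappa^2W/E\le1.
\]

Since $Z_n$ is $\F_n$-measurable, $\Ex\sum_{n\le T}Z_n=\pi^{-1}\Ex\sum_{n\le T,\ n\text{ full}}Z_n$. We bound the last sum on every sample path. The value of $A_i$ is at least the sum of $d_s^2$ over earlier full episodes. So \eqref{eq:sum} and \eqref{eq:echoes} bound the sum by
\[
\kappa\bigl(1+2\sqrt{D_{W-1}}\bigr)\le3\kappa\sqrt{\Log_{W-1}T}.
\]
If $W>N$, then in a full episode $d_n\le d_{i,N}\le\gamma\sqrt{a_n}+\xi(n)$. As $2\kappa\gamma^2\le1/2$, we get $Z_n\le2\kappa\xi(n)^2$, and the sum is at most $2\kappa$.

Let $\Psi=\sqrt{\Log_{W-1}T}$ if $W\le N$, and $\Psi=1$ otherwise. An unfinished episode adds at most $W$ to the regret, so
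\[
\Ex\Reg_i^*(T)\le W+\eta E+\beta E\,(1+3\kappa\Psi/\pi).
\]
The theorem follows from $\beta E=128\kappa^2W^3\sqrt N\Lambda$ and $\kappa\le(W/\pi)^C$. If $\pi=1$, every episode is full and $X_n\le0$, so no expectation is needed.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix the constants $c,C$ may depend on $\nu$ and $m$.

\subsection{The games}

At the start of episode $n$, consider a player $k\in[W]$. Call \emph{blind} the $k$ strategies that it would play in rounds $1,\dots,k$ of the episode if it kept observing $\one/2$. The dynamics are deterministic and uncoupled, so the adversary can compute them. The adversary picks $\ell_k\in\R^m$ with $\|\ell_k\|_2=1$ that is orthogonal to the blind strategies, to $\one$, and to the sum of all payoff vectors that player $k$ has observed so far. This is possible because $k+2<m$. The game is
\[
U_k(x)=\tfrac12(1+z_{k-1}z_k),\qquad z_0=1,\qquad z_k=\ip{\ell_k}{x_k}\qquad(k\in[W]).
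\]
The other players have constant utilities.

Let $z_k^t$, for $t\in[W]$, be the values that arise if $L_n=W$. Player $k$ observes $\frac12(\one+z_{k-1}^t\ell_k)$. If $z_{k-1}^t=0$ for all $t\le k-1$, then its first $k$ strategies are the blind ones. By induction,
\begin{equation}\label{eq:blind}
z_k^t=0\qquad(1\le t\le k).
\end{equation}
Define
\[
a_{k,n}=\sum_{t\le W}(z_k^t)^2\le W,\qquad A_k(n)=\sum_{s\le n}a_{k,s},\qquad \sigma_{k,n}=\sum_{t\le L_n}z_{k-1}^t .
\]
Then $A_0(n)=Wn$, and $A_W(n)=0$ by \eqref{eq:blind}.

After $n$ episodes, the sum of player $k$'s payoff vectors is a multiple of $\one$ plus $S/2$, where $S$ is the sum of the vectors $\sigma_{k,s}\ell_k$ from the episodes $s\le n$. By the choice of $\ell_k$, we have $S\perp\one$ and $\|S\|_2^2=\sum_{s\le n}\sigma_{k,s}^2$. In particular $\max_\alpha S(\alpha)\ge\|S\|_2/(2m)$. By Cauchy--Schwarz within each episode, the regret at this time satisfies
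\begin{equation}\label{eq:reglow}
2\Reg_k\ge\frac1{2m}\Bigl(\sum_{s\le n}\sigma_{k,s}^2\Bigr)^{1/2}-\sum_{s\le n}\sqrt{a_{k-1,s}\,a_{k,s}} .
\end{equation}

We claim that $\Ex[\sigma_{k,n}^2\mid\F_n]\ge2c\,a_{k-1,n}$. For $k=1$ this holds because $\sigma_{1,n}\ge1$. For $k\ge2$, each $z_{k-1}^t$ is a difference of two consecutive partial sums. The partial sums of lengths $0$ and $1$ vanish by \eqref{eq:blind}, and every other length has positive probability. This proves the claim.

Also $\sigma_{k,n}^2\le Wa_{k-1,n}$. Apply Lemma~\ref{lem:drift} with $y_n=c\,a_{k-1,n}$ and $X_n=y_n-\sigma_{k,n}^2$, followed by Markov's inequality and a union bound. With probability at least $1/2$,
\begin{equation}\label{eq:event}
\sum_{s\le n}\sigma_{k,s}^2\ge cA_{k-1}(n)-C\qquad\text{for all }k\in[W]\text{ and all }n .
\end{equation}

\subsection{One logarithm per player}

Let $K=\lfloor T/W\rfloor$ and $B\ge1$, and abbreviate $A_k=A_k(K)$. Suppose that \eqref{eq:event} holds and that no regret exceeds $B$ at the end of any of the first $K$ episodes. By \eqref{eq:reglow},
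\begin{equation}\label{eq:mustgain}
\sum_{s\le n}\sqrt{a_{k-1,s}\,a_{k,s}}\ge2c\sqrt{A_{k-1}(n)}-CB\qquad(k\in[W],\ n\le K).
\end{equation}
For $k=W$ the left side vanishes, so $A_{W-1}\le CB^2$.

Fix $k<W$. Write $a_n=a_{k-1,n}$, $a_n'=a_{k,n}$ and $\omega_n=(B^2+A_{k-1}(n))^{-1/2}$. Since $\sum_{s\le n}a_s\omega_s\le2\sqrt{A_{k-1}(n)}$, \eqref{eq:mustgain} shows that all partial sums of $\sqrt{a_na_n'}-c\,a_n\omega_n$ are at least $-CB$. The weights $\omega_n$ are nonincreasing and at most $1/B$. Summation by parts gives
\[
\sum_{n\le K}\omega_n\Bigl(\sqrt{a_na_n'}-c\,a_n\omega_n\Bigr)\ge-C .
\]
Using $\omega_n\sqrt{a_na_n'}\le\frac c2a_n\omega_n^2+\frac1{2c}a_n'$, we obtain $\sum_{n\le K}a_n\omega_n^2\le C(1+A_k)$. On the other hand,
\[
\log\Bigl(1+\frac{A_{k-1}}{B^2}\Bigr)=\sum_{n\le K}\log(1+a_n\omega_{n-1}^2)\le(1+W)\sum_{n\le K}a_n\omega_n^2 .
\]
With $P_k=B^2+A_k\ge1$, it follows that $\log(e+P_{k-1})\le CP_k$ for $1\le k<W$.

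Now $T\le WP_0$, and $\log(e+Cx)\le C\log(e+x)$ for $C\ge1$. Induction on $k$ gives $\Log_kT\le CP_k$. Hence $\Log_{W-1}T\le C_0B^2$ for some $C_0=C_0(\nu,m)$.

Take $B^2=\Log_{W-1}T/(2C_0)$, which is at least $1$ for large $T$. Then on the event \eqref{eq:event}, some regret must exceed $B$ at the end of one of the first $K$ episodes. As soon as this happens, the adversary switches to constant games. This preserves the regret until round $T$.\qed

\section{Proof of Theorem~\ref{thm:un}}\label{app:un}

We use the parameters of Algorithm~\ref{alg:un} and put $\rho=1-\theta$. In this appendix $\V_0=\{0\}$, and for $l\ge1$,
\[
\V_l=\{t\mapsto b+\rho^tP(t):\ b\in\R,\ P\text{ a polynomial of degree less than }l\}.
\]
For $v\in\V_l$, the equation $f(t+1)=\rho f(t)+\theta v(t)$ has a solution $f\in\V_{l+1}$ with any prescribed initial value. Until the last subsection, the constants do not depend on $c_0$. The following lemma is proved in Appendix~\ref{app:filters}.

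\begin{lemma}\label{lem:markov}
If $c_0$ is small enough, $I$ is a finite interval of at least $W$ integers, and $f\in\V_{k+1}$, then
\[
\sum_{t\in I}\bigl(f(t+1)-\rho f(t)\bigr)^2\le Ck^2\theta^2\sum_{t\in I}f(t)^2 .
\]
\end{lemma}

\subsection{A regret inequality for arbitrary payoffs}

Fix a player and drop its index. Let $p^t,h^t,A^t$ be the values used in round $t$, and write $\varphi^t=\varphi(A^t)$, $\psi^t=\psi(A^t)$ and
\[
a^t=\frac{|u^t|_{p^t}^2+|h^t|_{p^t}^2}E\le\frac1{2E},\qquad
\hat a^t=\frac{|h^t|_{p^t}^2}E,\qquad
\mu^t=\psi^t\sqrt{\Lambda a^t}.
\]
The functions $\psi\le\varphi\le1$ are decreasing, and direct computation gives
\[
\int_0^\infty\psi^2=\tfrac12,\qquad \int_0^\infty\varphi^4<\infty,\qquad (1/\psi)'\le\varphi,\qquad
|(\log\varphi)'|,\ |(\log\psi)'|\le\frac1{e^2+A}\le\psi .
\]
In particular, $\log\varphi^t$ and $\log\psi^t$ change by at most $\psi^ta^t\le\mu^t/\Lambda$ in round $t$.

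Let $\He(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. We claim that
\begin{equation}\label{eq:move}
\He(p^{t+1},p^t)\le2\mu^t,\qquad\qquad\sum_t(\mu^t)^2\le\Lambda .
\end{equation}
The second bound follows from \eqref{eq:sum}. For the first, a path $p_s\propto\exp(v_s)$ has Hellinger speed $\frac12|\dot v_s|_{p_s}$. First add $\eta\psi^tu^t$ to the exponent along a segment. On this path $p_s\le e\,p^t$, so its length is at most $\eta\psi^t|u^t|_{p^t}\le\mu^t$. Next rescale the exponent along $v_s=e^{-s}v_0$, for time at most $\mu^t/\Lambda$. The speed is $\frac12|\log p_s|_{p_s}\le\Lambda$. Indeed, as in \cite{LFO}, the tail bound $\Pr_{\alpha\sim p}[-\log p(\alpha)\ge x]\le\min\{1,me^{-x}\}$ gives $\Ex\log^2p(\alpha)\le\Lambda^2+1$. This proves \eqref{eq:move}.

For $v\in[0,1]^m$ we have $|v|_p=\min_{b\in[0,1]}\|\sqrt p\odot(v-b\one)\|_2$, and therefore
\begin{equation}\label{eq:norms}
\bigl||v|_p-|v|_{p'}\bigr|\le\He(p,p') .
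\end{equation}

Expanding the square of $h^{t+1}=\rho h^t+\theta u^t$ gives
\[
2\rho\theta\ip{h^t}{u^t}_{p^t}\ge|h^{t+1}|_{p^t}^2-|h^t|_{p^t}^2+\theta|h^t|_{p^t}^2-\theta^2|u^t|_{p^t}^2 .
\]
Multiply by $\varphi^t$ and sum over $t\le T$. Since $h^1=0$ and $\varphi^t$ is nonincreasing, the first two terms on the right contribute at least $\sum_{t=2}^T\varphi^t(|h^t|_{p^{t-1}}^2-|h^t|_{p^t}^2)$. By \eqref{eq:move} and \eqref{eq:norms},
\[
|h^t|_{p^{t-1}}^2-|h^t|_{p^t}^2\ge-4\mu^{t-1}|h^t|_{p^t}\ge-\frac\theta2|h^t|_{p^t}^2-\frac8\theta(\mu^{t-1})^2 .
\]
Using $\frac12\le\rho\le1$ and $\Lambda/\theta^2\le E$, the total gain is thus at least
\[
\beta E\Bigl(\sum_{t\le T}\varphi^t\bigl(\hat a^t/4-\theta a^t\bigr)-8\Bigr).
\]
By Lemma~\ref{lem:hedge} and $(1/\psi)'\le\varphi$, the regret of Hedge is at most $\eta E(2e+2\sum_{t\le T}\varphi^ta^t)$. Since $\eta=\theta\beta$,
\begin{equation}\label{eq:master}
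\Reg(T)\le\beta E\bigl(C+Q([T])\bigr),\qquad\text{where }\ Q(I)=\sum_{t\in I}\varphi^t\Bigl(3\theta a^t-\frac{\hat a^t}4\Bigr).
\end{equation}

\subsection{Windows on which the game is constant}

Call an episode \emph{short} if $L_n<W$. For the analysis only, cut every other episode into consecutive \emph{windows} of length at least $W$ and less than $2W$.

Fix a window $I$. Let $p_j$ and $\beta_j=\beta\varphi(A_j)$ be the values in its first round. Put
\[
a_j=\sum_{t\in I}a_j^t\le1,\qquad \hat a_j=\sum_{t\in I}\hat a_j^t,\qquad M^2=2W\sum_j\sum_{t\in I}(\mu_j^t)^2 .
\]
By Cauchy--Schwarz and the movement bounds above, for every $t\in I$,
\begin{equation}\label{eq:freeze}
\sum_j\He(p_j^t,p_j)^2\le4M^2,\qquad\sum_j(\beta\varphi_j^t-\beta_j)^2\le M^2 .
\end{equation}

For $y,y'\in[0,1/2]^m$, the factors $1+y(\alpha)-\ip py$ lie in $[1/2,3/2]$, and hence
\[
\He(p[y],p'[y'])\le C\bigl(\He(p,p')+\|y-y'\|_\infty\bigr).
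\]
Moreover, $\He^2$ is subadditive over product distributions, and $\He$ bounds total variation. So replacing every $x_j^t$ by $p_j[\beta_jh_j^t]$ changes $u_i^t$ by at most $CM$ in each coordinate. Since $N\beta^2\le1$, Lemma~\ref{lem:lin} applies. Together with \eqref{eq:norms} and $|h_j^t|_{p_j}\le1$, it gives
\begin{equation}\label{eq:winlin}
u_i^t=U_i(\cdot,p_{-i})+J_i(\beta_jh_j^t)_j+r_i^t,\qquad
\|r_i^t\|_\infty\le CM+\sum_j\beta_j^2|h_j^t|_{p_j^t}.
\end{equation}
Define
\[
\epsilon^2=C\Bigl(\frac{WM^2}E+N\sum_j\beta_j^4a_j\Bigr),
\]
with $C$ large enough for two properties. First, $|r_i|_{p_i}\le\sqrt E\,\epsilon$, by \eqref{eq:winlin}. Second, for $v=u_j$ or $v=h_j$, the quantities $|v|_{p_j}$ and $(\sum_{t\in I}|v^t|_{p_j^t}^2)^{1/2}$ differ by at most $\sqrt E\,\epsilon$, by \eqref{eq:norms} and \eqref{eq:freeze}. Using \eqref{eq:move}, $E=W^2N\Lambda$ and \eqref{eq:sum},
\begin{equation}\label{eq:epssum}
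\sum_I\epsilon(I)^2\le C .
\end{equation}

Let $\delta_{j,l}=E^{-1/2}\dist_{p_j}(u_j,\V_l)$ on $I$, and let $d_{j,l}=\min\{\delta_{j,l},\sqrt{a_j}\}$. Since $\delta_{j,l}\le\delta_{j,0}\le\sqrt{a_j}+\epsilon$, we have $\delta_{j,l}\le d_{j,l}+\epsilon$.

Let $\tilde u_j$ attain the distance $\delta_{j,l}$. Let $\tilde h_j$ be the EMA of $\tilde u_j$, started from the value of $h_j$ in the first round of $I$. Its coordinates lie in $\V_{l+1}$. The EMA kernel is nonnegative and sums to one, so Young's convolution inequality gives
\begin{equation}\label{eq:young}
|h_j-\tilde h_j|_{p_j}\le|u_j-\tilde u_j|_{p_j}=\sqrt E\,\delta_{j,l}.
\end{equation}
Substituting $\tilde h_j$ for $h_j$ in \eqref{eq:winlin} yields
\[
d_{i,l+1}\le\delta_{i,l+1}\le\Bigl(\sum_j\beta_j^2\delta_{j,l}^2\Bigr)^{1/2}+\epsilon\le\Bigl(\sum_j\beta_j^2d_{j,l}^2\Bigr)^{1/2}+2\epsilon .
\]

Thus Lemma~\ref{lem:echo} applies to the windows contained in $[T]$, with $b_j=\sqrt N\beta_j$, $\gamma=1/(6k)$ and errors $2\epsilon$. Part (a) and \eqref{eq:epssum} give $D_{l+1}\le C\log^3(e^2+D_l)$, and $D_0\le T$. Choose $C'\ge1$ with $C(3+\log C')^3\le C'$. Since $\log(e^2+C'x^3)\le(3+\log C')\log(e+x)$, induction gives $D_l\le C'(\Log_lT)^3$. When $k=N+1$, part (b) gives $D_k\le C$. So on every sample path,
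\begin{equation}\label{eq:Dk}
D_k\le C\Psi,\qquad\text{where }\Psi=(\Log_kT)^3\text{ if }k\le N,\text{ and }\Psi=1\text{ if }k=N+1 .
\end{equation}

Finally, take $l=k$. Lemma~\ref{lem:markov} gives $|\tilde u_i|_{p_i}\le Ck|\tilde h_i|_{p_i}$. By \eqref{eq:young} and the second property of $\epsilon$,
\[
\sqrt{a_i}\le Ck\bigl(\sqrt{\hat a_i}+d_{i,k}+\epsilon\bigr),
\qquad\text{so}\qquad
\hat a_i\ge c_1k^{-2}a_i-d_{i,k}^2-\epsilon^2
\]
for a universal $c_1>0$. Let $\varphi_I$ be the value of $\varphi_i^t$ in the first round of $I$. Since $A_i$ grows by at most $1$ on $I$, we have $\varphi_I/2\le\varphi_i^t\le\varphi_I$ there. If $c_0\le c_1/64$, then for player $i$,
\begin{equation}\label{eq:window}
Q(I)\le\varphi_I\Bigl(3\theta a_i-\frac{\hat a_i}8\Bigr)\le-5\theta\varphi_Ia_i+d_{i,k}^2+\epsilon^2 .
\end{equation}

\subsection{Short episodes and conclusion}

Fix player $i$. Let $\varphi_n$ be the value of $\varphi_i^t$ at the start of episode $n$. Let $\bar a_n\le1$ be the value that $\sum_ta_i^t$ would take over the next $W$ rounds if $G_n$ stayed in place. Then $y_n=\theta\varphi_n\bar a_n\le1$ is $\F_n$-measurable. Put $X_n=3y_n$ if episode $n$ is short, and $X_n=-5y_n$ otherwise. After an infinite episode, put $X_n=y_n=0$. Persistence gives $\Ex[X_n\mid\F_n]\le-y_n$. By Lemma~\ref{lem:drift}, $X^*=\sup_{K\ge0}\sum_{n\le K}X_n$ has mean at most $25$. If no episode is short, then $X^*=0$.

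A short episode contributes at most $X_n$ to $Q$. In any other episode, the negative term in \eqref{eq:window} for the first window is at most $X_n$, and we discard the negative terms of later windows. An unfinished window or short episode adds less than $2W$ to the regret. So \eqref{eq:master}, \eqref{eq:epssum} and \eqref{eq:Dk} give
\[
\Reg_i^*(T)\le2W+\beta E\,(X^*+C\Psi).
\]
Since $\beta E=W\sqrt N\Lambda/\theta=O(k^5\sqrt N\Lambda)$, this proves the self-play bounds.

For arbitrary payoffs, \eqref{eq:sum} gives
\[
Q([T])\le3\theta\bigl(1+2\sqrt{T/E}\,\log(e^2+T)\bigr).
\]
The last claim follows from \eqref{eq:master} and $\theta\beta\sqrt E=\sqrt\Lambda$.\qed

\section{Proofs of the common estimates}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:hedge}]
Let $S_n=\sum_{s\le n}v_s$ and $\Phi_\eta(S)=\eta^{-1}\log\bigl(\frac1m\sum_\alpha e^{\eta S(\alpha)}\bigr)$. This potential is nondecreasing in $\eta$, vanishes at $S=0$, and is at least $\max_\alpha S(\alpha)-\Lambda/\eta$. The inequality $e^z\le1+z+z^2$ for $z\le1$ gives
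\[
\Phi_{\eta_n}(S_n)-\Phi_{\eta_n}(S_{n-1})\le\ip{p_n}{v_n}+\eta_n|v_n|_{p_n}^2.
\]
Sum over $n\le K$ and use $\Phi_{\eta_{n+1}}(S_n)\le\Phi_{\eta_n}(S_n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Draw $\alpha_j\sim p_j$ independently and put $Y_j=y_j(\alpha_j)-\ip{p_j}{y_j}$. The tilted profile of the opponents has density
\[
\prod_{j\ne i}(1+Y_j)=1+\sum_{j\ne i}Y_j+Z
\]
with respect to $p_{-i}$, which defines $Z$. Set $(J_iy)(\alpha)=\Ex[U_i(\alpha,\alpha_{-i})\sum_{j\ne i}Y_j]$. Products of the $Y_j$ over different index sets are orthogonal. Hence $\Ex(\sum_{j\ne i}Y_j)^2\le|y|^2$, and $\Ex Z^2\le e^{|y|^2}-1-|y|^2\le|y|^4$ when $|y|\le1$. Both bounds now follow from Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:echo}]
(a) We have $d_{i,k+1}^2\le\frac2N\sum_jb_j^2d_{j,k}^2+2\epsilon^2$. Also $b_j(n)\le\gamma\varphi(\sum_{s<n}d_{j,k}(s)^2)$, because $d_{j,k}^2\le a_j$. Sum over $n$ and apply \eqref{eq:sum} with $f=\varphi^2$.

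(b) Put $\xi=\max_jb_j^2\sqrt{a_j}+2\epsilon$. The bound on $\sum_n\xi(n)^2$ follows from \eqref{eq:sum} with $f=\varphi^4$. Fix $n$, $i$ and $k\in\{N,N+1\}$. Let $j_0=i$, and for $s\in[k]$ let $j_s$ maximize $b_jd_{j,k-s}$. Then $d_{j_{s-1},k-s+1}\le b_{j_s}d_{j_s,k-s}+\epsilon$. Since every $b_j$ is at most $1/2$, iteration gives
\[
d_{i,k}\le b_{j_1}\cdots b_{j_s}\sqrt{a_{j_s}}+2\epsilon\qquad(s\in[k]).
\]
If $j_r=j_s$ for some $1\le r<s\le k$, the right side is at most $\xi$. Such a pair always exists when $k=N+1$. If $k=N$ and there is no such pair, then $j_s=i$ for some $s\ge1$, and the right side is at most $\gamma\sqrt{a_i}+\xi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $\lambda=1/(R^2Y)$. Then $|\lambda X_n|\le1$, so
\[
\Ex[e^{\lambda X_n}\mid\F_n]\le1-\lambda y_n+\lambda^2R^2y_n^2\le1.
\]
The maximal inequality for nonnegative supermartingales gives $\Pr[\sup_K\sum_{n\le K}X_n>x]\le e^{-\lambda x}$. Integrate over $x\ge0$.
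\end{proof}

\section{Filter estimates}\label{app:filters}

\subsection{Proof of Lemma~\ref{lem:filter}}

\emph{Construction.} We define polynomials $Y_W,\dots,Y_0$, starting from $Y_W(z)=z^{W-1}$. Suppose $t\ge1$ and $Y_t$ is nonzero of degree $t-1$. The function $\zeta Y_t(\zeta)^2$ vanishes at $0$ and tends to infinity, so some $\zeta_t>0$ satisfies $\zeta_tY_t(\zeta_t)^2=w_t$. Put
\[
q_t=Y_t(\zeta_t)\ne0,\qquad Y_{t-1}(z)=\frac{Y_t(z)-q_t}{1-z/\zeta_t}.
\]
Then $Y_{t-1}$ is nonzero of degree $t-2$ if $t\ge2$, and $Y_0=0$. Since $\zeta_t=w_t/q_t^2$,
\begin{equation}\label{eq:peel}
Y_t(z)=\bigl(1-zq_t^2/w_t\bigr)Y_{t-1}(z)+q_t .
\end{equation}

Let $\widetilde H_{ts}=-q_tq_s/w_t$ for $s<t$, and $\widetilde H_{ts}=0$ otherwise. The vector $v=(\mathrm{Id}-z\widetilde H)^{-1}\one$ satisfies $v_t=1-z(q_t/w_t)\sum_{s<t}q_sv_s$. So its partial sums $\sum_{s\le t}q_sv_s$ obey \eqref{eq:peel}, and
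\[
\sum_{k=0}^{W-1}z^k\ip q{\widetilde H^k\one}=\ip qv=Y_W(z)=z^{W-1}.
\]
Thus $q$ is orthogonal to $\one,\widetilde H\one,\dots,\widetilde H^{W-2}\one$. Moreover, for every $v\in\R^W$,
\[
\sum_tw_t(\widetilde Hv)_tv_t=-\sum_{s<t}q_sv_s\,q_tv_t=\frac12\sum_tq_t^2v_t^2-\frac12\ip qv^2 .
\]
Set
\[
H=\frac{2\widetilde H}{\min_tq_t^2},\qquad\kappa=\frac{2\|q\|_2^2}{\pi\min_tq_t^2}.
\]
Then $q\perp\V_{W-1}$, so $|\ip qv|\le\|q\|_2\dist(v,\V_{W-1})$, and \eqref{eq:positive} follows. The Frobenius norm of $H$ is at most $\kappa$.

\emph{Size of $\kappa$.} Since $q_t^2=w_t/\zeta_t$, it suffices to prove $|\log\zeta_t|\le C\log(W/\pi)$ for all $t$. Let $\mathfrak h_j$ be the complete homogeneous symmetric polynomial of degree $j$, and put
\[
\chi_t(j)=\mathfrak h_j(\zeta_t,\dots,\zeta_W),\qquad \Omega_t=\prod_{s>t}\zeta_s .
\]
The divided difference of $\mathfrak h_j(\cdot,\dots)$ at $z$ and $\zeta$ is $\mathfrak h_{j-1}(z,\zeta,\dots)$. By downward induction, $Y_t(z)=\pm\Omega_t\mathfrak h_{t-1}(z,\zeta_{t+1},\dots,\zeta_W)$. Hence
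\begin{equation}\label{eq:q}
\sqrt{w_t/\zeta_t}=|q_t|=\Omega_t\,\chi_t(t-1).
\end{equation}

The number $j!\,\chi_t(j)$ is the $j$th moment of $\sum_{s\ge t}\zeta_sX_s$, where the $X_s$ are independent standard exponential variables. Moments of a positive random variable are log-convex. So $j\chi_t(j)/\chi_t(j-1)$ is nondecreasing in $j$, and consequently
\begin{equation}\label{eq:moment}
\chi_t(j)\le\frac1{j!}\Bigl(\frac{j\chi_t(j)}{\chi_t(j-1)}\Bigr)^j\le\Bigl(\frac{e\,\chi_t(j)}{\chi_t(j-1)}\Bigr)^j .
\end{equation}

For $t\ge2$ let $r_t=\zeta_t\chi_t(t-2)/\chi_t(t-1)$. We claim that $1/5\le r_t\le1$. Clearly $r_W=1$. For $2\le t<W$, the identity $\chi_t(j)=\chi_{t+1}(j)+\zeta_t\chi_t(j-1)$ gives
\[
1-r_t=\chi_{t+1}(t-1)/\chi_t(t-1)>0.
\]
By \eqref{eq:q}, $|q_{t+1}/q_t|=(1-r_t)/r_{t+1}$. Since $w_t\ge w_{t+1}$, we get $\zeta_t/\zeta_{t+1}\ge(1-r_t)^2/r_{t+1}^2$. Now use $\chi_t\ge\chi_{t+1}$ and then log-convexity:
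\[
\frac{r_t}{1-r_t}\ge\frac{\zeta_t\chi_{t+1}(t-2)}{\chi_{t+1}(t-1)}
\ge\frac{t-1}t\cdot\frac{\zeta_t\chi_{t+1}(t-1)}{\chi_{t+1}(t)}
=\frac{t-1}t\cdot\frac{\zeta_t}{\zeta_{t+1}}\,r_{t+1}\ge\frac{(1-r_t)^2}2 .
\]
This forces $r_t\ge1/5$, as claimed.

By \eqref{eq:moment}, $\zeta_t^{t-1}\le\chi_t(t-1)\le(5e\zeta_t)^{t-1}$, and this also holds for $t=1$. Put $g_t=(\log\Omega_t)/(t-\frac12)$. Taking logarithms in \eqref{eq:q} gives
\[
|g_t+\log\zeta_t|\le3+\frac{\log(1/\pi)}{2t-1}.
\]
Finally, $g_W=0$, and $\Omega_{t-1}=\zeta_t\Omega_t$ gives $g_{t-1}-g_t=(g_t+\log\zeta_t)/(t-\frac32)$. Summing these increments yields $|g_t|\le C\log W+\log(1/\pi)$. The required bound on $|\log\zeta_t|$ follows.\qed

\subsection{Proof of Lemma~\ref{lem:markov}}

The space $\V_{k+1}$ is translation invariant, so we may take $I=\{0,\dots,n-1\}$ with $n\ge6k/\theta$. Let $\|\cdot\|$ be the norm of $L^2[0,n]$. Write $\rho=e^{-\lambda}$, so that $\theta\le\lambda\le2\theta$.

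The derivative $g=f'$ is a linear combination of $\mathcal L_j(2\lambda t)$ for $0\le j\le k$, where $\mathcal L_j(x)$ is $e^{-x/2}$ times the $j$th Laguerre polynomial. The functions $\mathcal L_j$ are orthonormal on $[0,\infty)$ and satisfy \cite[Section 5.1]{Sz}
\[
\mathcal L_j'=-\tfrac12\mathcal L_j-\sum_{l<j}\mathcal L_l,\qquad
x\mathcal L_j=(2j+1)\mathcal L_j-(j+1)\mathcal L_{j+1}-j\mathcal L_{j-1}.
\]
On the indices $0,\dots,k$, the absolute row and column sums of these two matrices are at most $k+\frac12$ and $4k+2$, respectively. Therefore
\[
\int_0^\infty(g')^2\le(6k\theta)^2\int_0^\infty g^2,\qquad
\int_0^\infty t\,g(t)^2\,dt\le\frac{3k}\theta\int_0^\infty g^2 .
\]
By the second inequality, $[0,n]$ carries at least half of $\int_0^\infty g^2$. The first then gives $\|f''\|\le9k\theta\|f'\|$.

The standard interpolation inequality on an interval states that
\[
\|f'\|\le C_1\bigl(\tau^{-1}\|f\|+\tau\|f''\|\bigr)\qquad(0<\tau\le n),
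\]
with a universal $C_1\ge1$. Taking $\tau=1/(18C_1k\theta)$ gives $\|f'\|\le Ck\theta\|f\|$.

Comparing $f(t)$ with $f(\lfloor t\rfloor)$ shows that $\|f\|\le(\sum_{t\in I}f(t)^2)^{1/2}+\|f'\|$. Since $k\theta\le c_0$ is small, it follows that $\|f'\|^2\le Ck^2\theta^2\sum_{t\in I}f(t)^2$. The lemma now follows from $f(t+1)-\rho f(t)=\theta f(t)+\int_t^{t+1}f'$ and Cauchy--Schwarz.\qed

\end{document}
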